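# Two-Sample Tests for Sparse Inhomogeneous Random Graphs in $L_r$ Norm: The Price of a Non-Integer Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing $P=Q$ against $\|P-Q\|_r\ge\varepsilon$, for a real $r\ge2$, from two samples of inhomogeneous Erdős–Rényi graphs on $n$ vertices. For integer $r$, Chatterjee, Saha, Dan and Bhattacharya gave a test whose sample size requirement depends on $\|P\|_r$, $\|Q\|_r$ and $\varepsilon$, but not on $n$. We show that no such guarantee is possible for any non-integer $r>2$. Let $\theta$ be the fractional part of $r$. For equal sample sizes, $\|P\|_r\le1$ and fixed $\varepsilon\in(0,1]$, the optimal sample complexity is of order
$$n^{\frac2r\cdot\frac{\theta(1-\theta)}{r+\theta(1-\theta)}}.$$
More generally, given $M$ graphs from $P$ and $m$ graphs from an unrestricted $Q$, with $M\ge m\ge r$, we find the minimax separation radius over every class of matrices $P$ with entries at most $1/2$ that is closed under permuting and decreasing entries. The bounds match up to constants depending only on $r$ and the error probability. They are attained by one test, which uses no knowledge of the class or of $\varepsilon$ and controls its level in finite samples.

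## 1 INTRODUCTION

Comparisons between two populations of networks usually rest on a small number of large, sparse graphs. Worst-case sample complexities are governed by dense graphs and grow with the number of vertices. This paper asks how much of that growth can be avoided when the graphs are sparse.

**Definition 1.1.** [3] Let $N=\binom n2$, with $n\ge3$, and identify a symmetric matrix with zero diagonal with the vector $P=(p_e)\in[0,1]^N$ indexed by the unordered pairs of vertices. The *inhomogeneous Erdős–Rényi* graph $\mathrm{IER}(P)$ contains each pair $e$ independently with probability $p_e$.

Write $\|P\|_r=(\sum_e|p_e|^r)^{1/r}$. (Summing over ordered pairs would multiply this by $2^{1/r}$.) We observe independent graphs $G_1,\dots,G_M\sim\mathrm{IER}(P)$ and $H_1,\dots,H_m\sim\mathrm{IER}(Q)$, where $M\ge m$. For a class $\mathcal P$ of matrices, we test
$$H_0:P=Q\in\mathcal P\quad\text{versus}\quad H_1:P\in\mathcal P,\ Q\in[0,1]^N,\ \|P-Q\|_r\ge\varepsilon.\tag{1}$$

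Chatterjee et al. [5] proved two results for $M=m$ and integer $r\ge2$. First, the worst-case sample complexity is $n^{2/r}/\varepsilon^2$. Second, under mild side conditions, their standardized test is consistent as soon as
$$m\gg\frac{\|P\|_r+\|Q\|_r}{\|P-Q\|_r^2}\tag{2}$$
[5, Theorem 3.2]. Condition (2) does not involve $n$, and for sparse graphs it is much weaker than the worst-case requirement.

Their statistic is built from products over $r$ subsamples, so it needs $r$ to be an integer. They conjectured that the worst-case rate nevertheless holds for all real $r\ge2$, and Dan [8] recently proved this. One might expect (2) to extend in the same way. We show that it does not, and we determine what replaces it.

### 1.1 Summary of Results

The risk of a test $\phi$ for (1) is
$$\mathcal R(\phi)=\sup_{H_0}\mathbb P(\phi=1)+\sup_{H_1}\mathbb P(\phi=0).$$

**Definition 1.2.** A nonempty set $\mathcal P\subseteq[0,\frac12]^N$ is a *sparsity class* if it is closed under permuting the $N$ entries and under decreasing entries.

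Bounds on the largest edge probability, on the expected number of edges, or on the decay of the sorted entries all define sparsity classes. The class that corresponds to (2) is
$$\mathcal B_\kappa=\{P\in[0,\tfrac12]^N:\|P\|_r\le\kappa\}.$$
Throughout, $r\ge2$ is fixed, and
$$k=\lfloor r\rfloor,\qquad K=\lceil r\rceil,\qquad\theta=r-k,\qquad\vartheta=\theta(1-\theta).$$

#### 1.1.1 Optimal Separation Radii

- For $M\ge m\ge r$ we give an explicit formula for the minimax separation radius over every sparsity class, and a single test that attains it (Theorem 2.1).
- For integer $r\le m$, condition (2) is optimal at every $P\in[0,\frac12]^N$, even if $P$ is known. For $2\le m<r$ the radius has a different form and can be polynomially larger (Proposition 2.2).

#### 1.1.2 Optimal Sample Complexities

- For $M=m\ge r$ and $\varepsilon\le\kappa\le N^{1/r}/2$, the optimal sample complexity over $\mathcal B_\kappa$ is
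$$\frac{\kappa}{\varepsilon^2}\Big(1+\frac{n^{2/r}\varepsilon^2}{\kappa^2}\Big)^{\vartheta/(r+\vartheta)}$$
(Corollary 3.1). This is free of $n$ exactly when $r$ is an integer.
- For $\kappa=1$ and fixed $\varepsilon\le1$ we obtain the optimal trade-off between $M$ and $m$ (Corollary 3.2). When $r$ is not an integer, a larger sample from $P$ reduces the required $m$ by a power of $n$, but cannot make it bounded.

For example, take $\kappa=1$ and $\varepsilon=1/2$. A bounded number of graphs suffices for $r=2$ and for $r=3$. For $r=5/2$, order $n^{4/55}$ graphs per group are necessary and sufficient.

We do not treat $r<2$, where (2) already fails in the worst case [5, Theorem 2.3].

### 1.2 Related Work on Sparsity-Dependent Rates

Ghoshdastidar et al. [10] obtained sparsity-dependent two-sample rates and an adaptive test for $r=2$. Dan [8] combined two integer-order statistics through Hölder's inequality, and suggested calibration by sign flips. We use both ideas. The rates in [8] are worst-case rates, in which the phenomenon studied here does not appear.

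For a known null, Chhor and Carpentier [6] found local rates for $1\le r\le2$, and Kotekal et al. [12] did so in the sup norm for Poisson and multinomial counts. Sparse priors for Gaussian models [7, 11] underlie Step 2 of our lower bound. Step 3 is a higher-order analogue of the tail prior of [6].

For discrete distributions in $L_1$, two-sample testing is known to be harder than goodness-of-fit testing, because moderately heavy coordinates mask light ones [1, 4, 14]. Unequal sample sizes in that problem are treated in [2, 9], and nearly matching local bounds are given in [13]. We borrow the masking idea from these papers, the quadratic statistic from [4], and the use of a pilot sample to choose weights from [9, 13]. In $L_1$ the masking involves coordinates observed twice. Here it involves pairs observed $k$ and $k+1$ times, and its cost vanishes when $r=k$.

### 1.3 Asymptotic Notation

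We fix an error probability $\alpha\in(0,\frac12)$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ depending only on $r$ and $\alpha$, and $x\asymp y$ if $x\lesssim y\lesssim x$. For sequences, $x_n\ll y_n$ means $x_n/y_n\to0$. We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum.

### 1.4 Organization

Section 2 describes the test and the optimal radii. Section 3 derives the sample complexities. All proofs are in the supplementary materials that follow the references.

## 2 OPTIMAL SEPARATION RADII

For a matrix $P$, define
$$W=\sum_e(mp_e)^r,\qquad A^2=1+\sum_e(mp_e\wedge1)^k,\qquad B^2=1+\sum_e\Big(mp_e\wedge\frac mM\Big)^{k+1},$$
and
$$\Psi(P)=\sqrt W+A^{1-\theta}B^{\theta},\qquad\varepsilon_r(P)=\frac{\Psi(P)^{1/r}}{m}.\tag{3}$$
We will show that $\varepsilon_r(P)$ determines the optimal radius.

To construct the test, let $G_s(e)$ and $H_s(e)$ be the edge indicators, and put
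$$D_e=\sum_{s=1}^m(H_s(e)-G_s(e)),\quad L_e=\sum_{s=1}^m|H_s(e)-G_s(e)|,\quad S_e=\sum_{s=1}^m(H_s(e)+G_s(e)).$$
Let $\zeta_\ell$ be a sum of $\ell$ independent uniform signs, and let $\omega_u(\ell)=\mathbb E|\zeta_\ell|^u$. Frequently observed pairs are handled by
$$T_*=\sum_{e:S_e\ge K}\big(|D_e|^r-\omega_r(L_e)\big),\qquad V_*=\sum_{e:S_e\ge K}\big(\omega_{2r}(L_e)-\omega_r(L_e)^2\big).$$
Pairs observed exactly $j$ times are handled, for weights $w_e\ge0$, by
$$T_j(w)=\sum_{e:S_e=j}w_e(D_e^2-L_e),\qquad V_j(w)=\sum_{e:S_e=j}2w_e^2L_e(L_e-1).$$
In each case $V$ is a conditional null variance of $T$. Call $T$ *significant* if $T^2>5V/\alpha$.

If $M<2m$ or $r$ is an integer, the test $\phi_r$ rejects when at least one of
$$T_*,\qquad T_k(1),\qquad T_K(1)\tag{4}$$
is significant.

Otherwise we use $G_{m+1},\dots,G_M$ as a pilot sample. Let $\mathcal U$ be the set of pairs that appear in no pilot graph, and set $h_e=0$ on $\mathcal U$. For $e\notin\mathcal U$, let $J_e$ be the least $i\ge1$ with $G_{m+i}(e)=1$, and set $h_e=(1\wedge m/J_e)^{1/2}$. Let $\hat\lambda=(1+Y)^{-1/2}$, where $Y$ counts the pairs that appear in at least $k$ of the first $m$ pilot graphs. Now $\phi_r$ rejects when at least one of
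$$T_*,\qquad T_k(1),\qquad T_K(\mathbf 1_{\mathcal U}),\qquad T_k(h^\theta),\qquad T_K\big((h\vee\hat\lambda)^{\theta-1}\mathbf 1_{\mathcal U^c}\big)\tag{5}$$
is significant.

**Theorem 2.1.** *Fix a real $r\ge2$. There are $C,c>0$, depending only on $r$ and $\alpha$, such that the following hold for all $n\ge3$ and $M\ge m\ge r$.*

*(a) The test $\phi_r$ has Type I error at most $\alpha$ whenever $P=Q$. It has Type II error at most $\alpha$ whenever $\|P-Q\|_r\ge C\varepsilon_r(P)$.*

*(b) If $\mathcal P$ is a sparsity class and $\varepsilon\le c\sup_{P\in\mathcal P}\varepsilon_r(P)$, then every test for (1) has risk at least $1-\alpha$.*

The proof is given in Sections A and B. To explain formula (3), take $M=m$ and raise $s$ entries of $Q$ by $\lambda/m$, where $\lambda\le1$. This creates about $s\lambda^j$ additional pairs that are observed $j$ times. For $j=k$ and $j=k+1$, the numbers of such pairs can fluctuate under the null by $A$ and $B$, respectively.

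Choose $s$ and $\lambda$ so that $s\lambda^k\asymp A$ and $s\lambda^{k+1}\asymp B$. The fluctuations form a log-convex sequence in $j$, so the perturbation is then hidden at every other integer $j$ too. Its size is $s\lambda^r\asymp A^{1-\theta}B^\theta$. This can be far larger than $\sqrt W$, in particular when different groups of pairs are responsible for $A$ and for $B$.

The next result covers integer $r$ and very small samples. In both cases, knowing $P$ does not improve the rate.

**Proposition 2.2.** *Let $P\in[0,\frac12]^N$ and $M\ge m\ge2$. Suppose that one of the following two cases holds, and define*
$$\varepsilon^\circ=\begin{cases}\sqrt{\|P\|_r/m}+1/m&\text{if $r$ is an integer and }m\ge r,\\[2pt] 1+\|P\|_m^{m/(2r)}&\text{if }m<r.\end{cases}$$
*Then, for constants $C,c>0$ depending only on $r$ and $\alpha$:*

*(a) The test $\phi_{r\wedge m}$ has level $\alpha$, and Type II error at most $\alpha$ whenever $\|P-Q\|_r\ge C\varepsilon^\circ$.*

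*(b) If $\varepsilon\le c\varepsilon^\circ$, then every test for (1) with $\mathcal P=\{P\}$ has risk at least $1-\alpha$.*

**Remark 2.1.** Since $\|P\|_r+\|Q\|_r\asymp\|P\|_r+\|P-Q\|_r$, in the first case (2) is equivalent to $\|P-Q\|_r\gg\varepsilon^\circ$. So for integer $r$, the guarantee of [5] cannot be improved at any such $P$. Their requirement of at least $r$ graphs is also necessary. Indeed, for $p_e\equiv N^{-1/r}$ the radius is bounded when $m=r$, but has order $n^{(r-m)/r^2}$ when $2\le m<r$.

**Remark 2.2.** Take $M=m\ge r$ and $\mathcal P=[0,\rho]^N$ with $\rho\le\frac12$. By Theorem 2.1, the minimax radius is of order
$$\begin{cases}1/m&\text{if }m\rho\le n^{-2/k},\\ m^{-1}\big(n^2(m\rho)^k\big)^{(1-\theta)/(2r)}&\text{if }n^{-2/k}\le m\rho\le n^{-2/(k+1)},\\ n^{1/r}\sqrt{\rho/m}&\text{if }m\rho\ge n^{-2/(k+1)}.\end{cases}$$
The last two expressions coincide for integer $r$. Otherwise the middle one is a separate regime. For $2<r<3$ and bounded $m$, it covers average degrees from order $1$ to order $n^{1/3}$.

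## 3 OPTIMAL SAMPLE COMPLEXITIES

We now maximize (3) over $\mathcal B_\kappa$, beginning with equal sample sizes.

**Corollary 3.1.** *Fix a real $r\ge2$. Let $M=m\ge r$ and $0<\varepsilon\le\kappa\le N^{1/r}/2$, and put*
$$m^*=\frac{\kappa}{\varepsilon^2}\Big(1+\frac{n^{2/r}\varepsilon^2}{\kappa^2}\Big)^{\vartheta/(r+\vartheta)}.$$
*For problem (1) with $\mathcal P=\mathcal B_\kappa$, and constants $C,c>0$ depending only on $r$ and $\alpha$:*

*(a) If $m\ge Cm^*$, then $\mathcal R(\phi_r)\le2\alpha$.*

*(b) If $m\le cm^*$, then every test has risk at least $1-\alpha$.*

The proof is given in Section C. It also shows that (a) holds without the restriction $p_e\le\frac12$.

In the sparse regime the extremal matrix has two nonzero levels. A background with probability of order $\kappa n^{-2/r}$ supplies pairs observed $k$ times. About $(m\kappa)^r$ further pairs with probability $1/m$, in unknown positions, supply pairs observed $k+1$ times. For $\kappa\asymp n^{2/r}$, the corollary gives the worst-case rate $n^{2/r}/\varepsilon^2$ of [5, 8] whenever that rate is at least $1$.

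**Remark 3.1.** Every alternative in Corollary 3.1 satisfies
$$\frac{\|P\|_r+\|Q\|_r}{\|P-Q\|_r^2}\le\frac{3\kappa}{\varepsilon^2}.$$
Take $\varepsilon=1$, $\kappa=\log n$ and $m=\lceil\log^2n\rceil$. Then (2) holds uniformly over $H_1$. Yet for each non-integer $r>2$, the minimax risk tends to $1$.

Next we allow a larger sample from $P$.

**Corollary 3.2.** *Fix a real $r\ge2$ and $\varepsilon\in(0,1]$. Let $N\ge2^r$, $M\ge m\ge r$ and $\mathcal P=\mathcal B_1$. Then (a) and (b) of Corollary 3.1 hold, with constants that may also depend on $\varepsilon$, for*
$$m^*=\Big(\frac{n^{2/r}}{M}\Big)^{\vartheta/r}+\big(n^{2/r}\big)^{\vartheta/(r+r\theta+\vartheta)}.$$

**Remark 3.2.** For non-integer $r$, the exponent of the second term is positive and strictly smaller than the exponent in Corollary 3.1. A statistician who knows $P$ can simulate arbitrarily many graphs from it. Hence the equal-size two-sample problem over $\mathcal B_1$ is polynomially harder than the problem with $P$ known. For $r=5/2$, the required $m$ decreases from order $n^{4/55}$ at $M=m$ to order $n^{1/20}$ at $M\asymp n^{3/10}$, and does not decrease further.

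# SUPPLEMENTARY MATERIALS

We use the notation
$$\mu_e=mp_e,\qquad\nu_e=mq_e,\qquad\delta_e=\nu_e-\mu_e,\qquad v_e=\mu_e+\nu_e,$$
$$t=m/M,\qquad a_e=\mu_e\wedge1,\qquad b_e=\mu_e\wedge t.$$
The subscript $e$ is dropped when a single pair is considered. We use repeatedly that $(1-1/m)^m\ge1/4$ for $m\ge2$.

## A PROOF OF THEOREM 2.1 (a)

Let $\mathcal G$ be the $\sigma$-field generated by the pilot sample and the sums $G_s(e)+H_s(e)$, $s\le m$. If $P=Q$, then given $\mathcal G$ the $D_e$ are independent and distributed as $\zeta_{L_e}$. So each statistic $T$ has conditional mean $0$ and conditional variance $V$. By Chebyshev's inequality it is significant with probability at most $\alpha/5$. This proves the bound on the Type I error.

Now fix arbitrary $P$ and $Q$. Call a statistic $T$ with deterministic weights *quiet* if $\mathbb P(T^2\le5V/\alpha)>\alpha/2$. On the event $T^2\le5V/\alpha$, either $|T|\le|\mathbb ET|/2$ or $5V/\alpha\ge(\mathbb ET)^2/4$. Chebyshev's and Markov's inequalities therefore show that every quiet statistic satisfies
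$$(\mathbb ET)^2\lesssim\operatorname{Var}T+\mathbb EV.\tag{6}$$

Let $\mathcal L=\{e:\mu_e\vee\nu_e\le1\}$ be the set of *light* pairs, and let $\mathcal H$ be its complement. Put $\Delta=\sum_e|\delta_e|^r$, and let $\Delta_{\mathcal L}$ and $\Delta_{\mathcal H}$ be the corresponding partial sums. We must show that a Type II error larger than $\alpha$ implies $\Delta\lesssim\Psi(P)$.

### A.1 The Contribution of One Pair

Consider a pair with $q\ge p$; the other case is symmetric. In round $s$, the probability of the outcome $(G_s(e),H_s(e))=(0,1)$ exceeds that of $(1,0)$ by $q-p$. We may therefore generate each round as follows. With probability $q-p$ the round is *forced* and has outcome $(0,1)$. Otherwise its outcome is drawn from a law that gives equal mass to $(0,1)$ and $(1,0)$.

The number $F$ of forced rounds is binomial with mean $|\delta|$, and $F\le S$. Let $\mathcal G'$ be generated by $\mathcal G$ and the set of forced rounds. Given $\mathcal G'$, the variable $|D|$ is distributed as $|F+\zeta_{L-F}|$.

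**Lemma A.1.** *For every real $u\ge2$,*
$$\mathbb E\big[|D|^u-\omega_u(L)\mid\mathcal G'\big]\ge F^{u-1}(F-1),$$
*with equality when $u=2$.*

*Proof.* Let $\psi(x)=\operatorname{sgn}(x)|x|^{u-1}$. For $x,z\ge0$ we have $\psi(x+z)+\psi(x-z)\ge2\psi(x)$. For $z\le x$ this is convexity. For $z>x$, superadditivity gives $\psi(z+x)-\psi(z-x)\ge\psi(2x)\ge2\psi(x)$.

Fix $F$ and $L$, and put $g(x)=\mathbb E|x+\zeta_{L-F}|^u$. By the inequality just proved, the even function $g(x)-|x|^u$ has nonnegative derivative on $[0,\infty)$. Since $|\zeta_F|\le F$ and $\mathbb E\zeta_F^2=F$, the conditional expectation equals
$$g(F)-\mathbb Eg(\zeta_F)\ge F^u-\mathbb E|\zeta_F|^u\ge F^u-F^{u-1}.$$
For $u=2$ it equals $F^2+(L-F)-L$. ∎

Let $S'$ be the pooled count of the pair in $m-2$ rounds. Summing over ordered pairs of forced rounds gives, for $j\ge2$,
$$\tau_j:=\mathbb E[(D^2-L)\mathbf 1\{S=j\}]=\mathbb E[F(F-1)\mathbf 1\{S=j\}]=\Big(1-\frac1m\Big)\delta^2\,\mathbb P(S'=j-2).\tag{7}$$
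We will also use that $\binom{m-2}{j-2}\ge(m/j)^{j-2}$ for $2\le j\le m$. Note that $K\le m$.

### A.2 Rarely Observed Pairs

**Lemma A.2.** *Let $j\in\{k,K\}$. If $T_j(w)$ is quiet, then*
$$\sum_{e\in\mathcal L}w_e|\delta_e|^j\lesssim\max_ew_e+\Big(\sum_ew_e^2a_e^j\Big)^{1/2}.$$

*Proof.* Suppose $q\ge p$. In (7), keep only the outcomes in which all $j-2$ edges come from the second sample. This gives
$$\tau_j\gtrsim\delta^2\nu^{j-2}(1-q)^{m-j}(1-p)^m.\tag{8}$$
By (8) and symmetry, $\tau_j\gtrsim|\delta|^j$ for every light pair.

We claim that every pair satisfies
$$\mathbb P(S=j)\lesssim a^j+\tau_j.\tag{9}$$
This is trivial if $\mu\ge1$. If $\mu<1$ and $\nu\le2\mu$, then $\mathbb P(S=j)\le v^j\le(3a)^j$. In the remaining case $q>2p$, so $\delta\ge\nu/2$. Each of the $\binom{2m}j$ outcomes with $S=j$ then has probability at most $q^j(1-q)^{m-j}(1-p)^m$, and (8) gives $\mathbb P(S=j)\lesssim\tau_j$. This proves (9).

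Let $\tau=\mathbb ET_j(w)=\sum_ew_e\tau_{j,e}$, a sum of nonnegative terms. By (6) and (9),
$$\tau^2\lesssim\sum_ew_e^2\,\mathbb P(S_e=j)\lesssim\sum_ew_e^2a_e^j+\tau\max_ew_e.$$
Solving for $\tau$, and using $\tau\gtrsim\sum_{\mathcal L}w_e|\delta_e|^j$, completes the proof. ∎

### A.3 Frequently Observed Pairs

**Lemma A.3.** *If $T_*$ is quiet, then $\Delta_{\mathcal H}^2\lesssim W+\Delta$.*

*Proof.* For a single pair let $U=|D|^r-\omega_r(L)$ and $Z=U\mathbf 1\{S\ge K\}$. By Lemma A.1,
$$\mathbb EZ\ge\mathbb E[F^{r-1}(F-1)\mathbf 1\{S\ge K\}]\ge0.$$

*The mean.* Consider a pair in $\mathcal H$. If $|\delta|\ge2K$, then by Jensen's inequality
$$\mathbb EZ\ge\tfrac12\mathbb E[F^r\mathbf 1\{F\ge K\}]\ge\tfrac12(|\delta|^r-K^r)\ge\tfrac14|\delta|^r.$$
If $|\delta|<2K$, then (7) and $p\vee q>1/m$ give
$$\mathbb EZ\ge\tfrac12\delta^2\,\mathbb P\big(\mathrm{Bin}(m-2,1/m)\ge K-2\big)\ge\tfrac18K^{2-K}\delta^2\gtrsim|\delta|^r.$$
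Hence $\mathbb ET_*\gtrsim\Delta_{\mathcal H}$.

*The variances.* For a light pair we have $v\le2$ and $\mathbb P(S=j)\le v^j/j!$. Its contributions to $\operatorname{Var}T_*$ and to $\mathbb EV_*$ are each at most
$$\mathbb E[S^{2r}\mathbf 1\{S\ge K\}]\lesssim v^K\lesssim v^r.$$

For a pair in $\mathcal H$ we have $v>1$. We use Rosenthal's inequality: a sum of independent centered variables bounded by $1$, with total variance $\sigma^2$, has $u$-th absolute moment at most $C_u(\sigma^u+\sigma^2)$ for $u\ge2$. It gives
$$\mathbb ES^r\lesssim v^r,\qquad\mathbb E|D-\delta|^{2r}\lesssim v^r,\qquad\omega_r(L)^2\le\omega_{2r}(L)\lesssim S^r.$$
So the pair contributes $\lesssim v^r$ to $\mathbb EV_*$. Moreover,
$$Z-|\delta|^r=(|D|^r-|\delta|^r)-\omega_r(L)-U\mathbf 1\{S<K\}.$$
The last term is bounded by $K^r$. The first has absolute value $\lesssim|\delta|^{r-1}|D-\delta|+|D-\delta|^r$. Since $\operatorname{Var}D\le v$, we obtain $\operatorname{Var}Z\lesssim v^r+v|\delta|^{2r-2}$.

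*Conclusion.* Put $\mathcal V=\sum_ev_e^r$. Since $\max_ev_e\le\mathcal V^{1/r}$ and $2r-2\ge r$, inequality (6) yields
$$\Delta_{\mathcal H}^2\lesssim\mathcal V+\mathcal V^{1/r}\Delta_{\mathcal H}^{2-2/r}.$$
Thus $\Delta_{\mathcal H}^2\lesssim\mathcal V$. Finally, $\mathcal V\lesssim W+\Delta$ because $v\le2\mu+|\delta|$. ∎

### A.4 Completing the Proof

Suppose that $\phi_r$ accepts with probability greater than $\alpha$. Then $T_*$ is quiet, so
$$\Delta\lesssim\Delta_{\mathcal L}+\sqrt W+\sqrt\Delta.$$
As $\Psi(P)\ge1$, it suffices to prove $\Delta_{\mathcal L}\lesssim\Psi(P)$.

*The test (4).* All three statistics are quiet. Lemma A.2 gives $\sum_{\mathcal L}|\delta_e|^k\lesssim A$, which settles the case $\theta=0$. If $\theta>0$, then $M<2m$ and so $a_e\le2b_e$. Lemma A.2 gives $\sum_{\mathcal L}|\delta_e|^{k+1}\lesssim B$. By Hölder's inequality, $\Delta_{\mathcal L}\lesssim A^{1-\theta}B^\theta$.

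*The test (5).* Here $0<\theta<1$ and the pilot sample has at least $M/2$ graphs. Therefore
$$\mathbb E\sum_{e\in\mathcal U}a_e^{k+1}\le\sum_e\mu_e^{k+1}\exp(-\mu_e/(2t))\lesssim\sum_eb_e^{k+1}.$$
A geometric variable $J\ge1$ with parameter $p>0$ satisfies
$$\mathbb EJ^{-\theta}\le p^\theta+p\sum_{i\le1/p}i^{-\theta}\lesssim p^\theta,\qquad\mathbb EJ^{1-\theta}\le p^{\theta-1}.$$
For $p_e>0$ it follows that
$$\mathbb Eh_e^{2\theta}\lesssim\mu_e^\theta,\qquad\mathbb E\big[h_e^{2\theta-2};\,e\notin\mathcal U\big]\le1+\mu_e^{\theta-1}\le2a_e^{\theta-1}.$$
Pairs with $p_e=0$ always lie in $\mathcal U$.

Next, $\frac14(a/k)^k\le\mathbb P(\mathrm{Bin}(m,p)\ge k)\le a^k$, so $1+\mathbb EY\asymp A^2$. Also $\operatorname{Var}Y\le\mathbb EY$. By Markov's and Chebyshev's inequalities, the following hold together with probability at least $1-\alpha/2$:
$$\hat\lambda\asymp\frac1A,\qquad\sum_{\mathcal U}a_e^{k+1}\lesssim B^2,\qquad\sum_eh_e^{2\theta}a_e^k\lesssim W,\qquad\sum_{\mathcal U^c}h_e^{2\theta-2}a_e^{k+1}\lesssim W.\tag{10}$$
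Hence some realization of the pilot sample satisfies (10) and has conditional acceptance probability greater than $\alpha/2$. Fix such a realization. The weights are now deterministic, the law of the remaining data is unchanged, and all five statistics are quiet.

Lemma A.2 for $T_k(1)$ and $T_K(\mathbf 1_{\mathcal U})$, followed by Hölder's inequality, gives
$$\sum_{\mathcal L\cap\mathcal U}|\delta_e|^r\lesssim A^{1-\theta}B^\theta.$$
For $e\notin\mathcal U$, comparing $|\delta_e|$ with $h_e\vee\hat\lambda$ shows that
$$|\delta_e|^r\le\hat\lambda^\theta|\delta_e|^k+h_e^\theta|\delta_e|^k+(h_e\vee\hat\lambda)^{\theta-1}|\delta_e|^{k+1}.$$
Sum this over $\mathcal L\setminus\mathcal U$, and apply Lemma A.2 to the second, fourth and fifth statistics in (5). By (10),
$$\sum_{\mathcal L\setminus\mathcal U}|\delta_e|^r\lesssim\hat\lambda^\theta A+(1+\sqrt W)+(\hat\lambda^{\theta-1}+\sqrt W)\lesssim A^{1-\theta}+\sqrt W.$$
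Since $B\ge1$, we conclude that $\Delta_{\mathcal L}\lesssim\Psi(P)$. ∎

## B PROOF OF THEOREM 2.1 (b)

The counts of each pair in the two samples form a sufficient statistic. Consider two priors on $(P,Q)$ that are independent across pairs, and let $f_e,g_e$ be the resulting laws of the counts of $e$. Suppose the first prior gives mass at least $1-\eta_0$ to $H_0$ and the second gives mass at least $1-\eta_1$ to $H_1$. Then every test satisfies
$$\mathcal R(\phi)\ge1-\eta_0-\eta_1-\sqrt{\mathcal D},\qquad\mathcal D=\sum_e\sum_z\frac{(f_e(z)-g_e(z))^2}{f_e(z)+g_e(z)}.\tag{11}$$
Indeed, the squared total variation distance is at most the squared Hellinger distance $\sum(\sqrt f-\sqrt g)^2$. The latter is subadditive over products, and $(\sqrt f-\sqrt g)^2\le(f-g)^2/(f+g)$. Note also that $\mathcal D\le\sum_e\chi^2(g_e\|f_e)$.

Fix $P\in\mathcal P$. Call a quantity $x$ *undetectable* if every test has risk at least $1-\alpha$ whenever $(m\varepsilon)^r\le cx$, for some $c=c(r,\alpha)>0$. It suffices to show that $\Psi(P)$ is undetectable.

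Below, $\eta>0$ is a sufficiently small constant depending only on $\alpha$, and $c_y=\binom my m^{-y}\le1/y!$. We use that a sum of independent Bernoulli variables with total mean $s$ is at least $s/2$ with probability at least $1-4/s$. In Steps 1–3 the first matrix equals $P$ under both priors, so these steps also apply to $\mathcal P=\{P\}$.

**Step 1: $1$ is undetectable.** Raise one entry of $Q=P$ by $\alpha/m$. This changes the law of the data by at most $\alpha$ in total variation. In later steps we may therefore assume that the quantity under consideration exceeds any fixed constant.

**Step 2: $\sqrt W$ is undetectable.** Let $w_e=\mu_e^{r/2}/\sqrt W$, so that $\sum_ew_e^2=1$. Put $K_0=\sqrt{8/\alpha}$ and $\pi_e=1\wedge K_0w_e$. Select each pair independently with probability $\pi_e$. Set $q_e=p_e+\eta\sqrt{p_e/m}\le1$ on the selected pairs, and $q_e=p_e$ elsewhere.

For $0<p_e\le\frac12$ and $\eta\le\frac12$,
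$$\chi^2(g_e\|f_e)=\pi_e^2\Big[\Big(1+\frac{\eta^2}{m(1-p_e)}\Big)^m-1\Big]\le4\eta^2\pi_e^2.$$
Thus $\sqrt{\mathcal D}\le2\eta K_0$, which is at most $\alpha/2$ for small $\eta$.

We have $m^r\|P-Q\|_r^r=\eta^r\sqrt W\,X$, where $X$ is the sum of $w_e$ over the selected pairs. If some $w_e\ge1/K_0$, then $X\ge1/K_0$ surely. Otherwise $\mathbb EX=K_0$ and $\operatorname{Var}X\le1$, so $X\ge K_0/2$ with probability at least $1-\alpha/2$. Now apply (11).

**Step 3: $A^{1-\theta}$ is undetectable.** We may assume that $A$ is large. Put $\lambda=1/A$ and $E=\{e:0<\mu_e\le\lambda^2\}$. If $\sum_{e\notin E}a_e^k\ge A^2/4$, then $W\ge\lambda^{2\theta}A^2/4=A^{2-2\theta}/4$, and Step 2 applies. So assume the contrary, which gives
$$A^2/2\le\sum_{e\in E}\mu_e^k\le A^2.$$

Select each $e\in E$ independently with probability $\pi_e=\eta\mu_e^k\lambda^{1-k}\le1$. Set $q_e=\lambda/m$ on the selected pairs, and $q_e=p_e$ elsewhere.

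Only the second sample is affected. For $e\in E$, the probability that its count equals $y$ changes by at most $\pi_ec_y\lambda^y$. Under the null this probability is at least $c_y\mu_e^y/4$. In (11), bound the summand by $(f-g)^2/f$ for $y\le k$ and by $|f-g|$ for $y>k$. Since $\lambda^2\ge\mu_e$,
$$\mathcal D\le\sum_{e\in E}\Big[\sum_{y\le k}4c_y\pi_e^2\Big(\frac{\lambda^2}{\mu_e}\Big)^k+\sum_{y>k}c_y\pi_e\lambda^{k+1}\Big]\le3(4\eta^2+\eta)\lambda^2\sum_{e\in E}\mu_e^k\le15\eta.$$

The expected number of selected pairs is $s\ge\eta A^{k+1}/2$, and each has $\delta_e\ge\lambda/2$. So with probability at least $1-4/s$,
$$m^r\|P-Q\|_r^r\ge\frac s2\Big(\frac\lambda2\Big)^r\gtrsim A^{1-\theta}.$$
Choose $\eta$ small and then the lower bound on $A$ large, and apply (11).

**Step 4: masking by pairs in unknown positions.** For integers $j\ge0$ define $B_j^2=1+\sum_eb_e^j$, with $B_0^2=1+N$. Thus $B=B_{k+1}$. We show that $B_k^{1-\theta}B^\theta$ is undetectable, and we may assume it is large. Put
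$$\lambda=B/B_k\le1,\qquad s=\frac\eta8B_k\lambda^{-k}.$$
By the Cauchy–Schwarz inequality, $B_{j+1}/B_j$ is nondecreasing in $j$. Hence $B_j\ge B_k\lambda^{j-k}$, that is,
$$s\lambda^j\le\frac\eta8B_j\quad\text{for every integer }j\ge0.\tag{12}$$
In particular $s/N\le\eta/4$. On the other hand,
$$s\ge s\lambda^r=\frac\eta8B_k^{1-\theta}B^\theta.\tag{13}$$

*The priors.* Order the entries so that $p_1\ge\dots\ge p_N$. We construct random matrices $(P',Q')$ by giving each pair $e$ an independent label.

- With probability $\eta/N$ for each $i\in\{1,\dots,N\}$, the label is $i$. Then $p'_e=q'_e=b_i/m$.
- With probability $s/N$, the label is $\star$. Then $p'_e=0$, while $q'_e=0$ under the null prior and $q'_e=\lambda/m$ under the alternative prior.
- Otherwise the pair has no label, and $p'_e=q'_e=0$.

*Membership in the class.* Let $N_j$ be the number of pairs with a label in $\{1,\dots,j\}$. If $N_j\le j$ for every $j$, then the $\ell$-th smallest numerical label is at least $\ell$. Since $b_i/m\le p_i$, the vector $P'$ is then dominated by a permutation of $P$, and so $P'\in\mathcal P$. For $\eta\le1/12$, this fails with probability at most
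$$\sum_{j\ge1}\frac{(\eta j)^{j+1}}{(j+1)!}\le\sum_{j\ge1}(3\eta)^{j+1}\le\eta.$$

*Separation.* Under the alternative prior, $m^r\|P'-Q'\|_r^r\ge s\lambda^r/2$ with probability at least $1-4/s$.

*Indistinguishability.* All pairs have the same laws $f$ and $g$. Put $\Lambda=Nf$ and $d=N(g-f)$, so that $\mathcal D=\sum_zd(z)^2/(2\Lambda(z)+d(z))$. The function $d$ vanishes except at the cells $z=(0,y)$, where the count in the first sample is zero. For $1\le y\le m$, (12) gives
$$0\le d(0,y)\le sc_y\lambda^y\le\frac\eta8c_yB_y.$$
Since $b_i/m\le1/M$ and $m\le M$,
$$\Lambda(0,y)\ge\eta\Big(1-\frac1M\Big)^{M+m}c_y\sum_ib_i^y\ge\frac\eta{16}c_y(B_y^2-1).$$
The function $d\mapsto d^2/(2\Lambda+d)$ is increasing for $d\ge0$. So the cell $(0,y)$ contributes at most
$$\frac\eta8c_y\,\frac{B_y^2}{B_y^2-1+B_y}\le\frac\eta8c_y.$$
At the cell $(0,0)$ we have $|d|\le s$ and $2\Lambda+d\ge\Lambda\ge N/2$. By (12), it contributes at most $2s^2/N\le\eta^2/16$. Altogether $\mathcal D\le\eta$.

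By (11), every test has risk at least $1-2\eta-4/s-\sqrt\eta$ when $(m\varepsilon)^r\le s\lambda^r/2$. In view of (13), this proves the claim.

**Step 5: combining the bounds.** If $B^2\le2$, then $A^{1-\theta}B^\theta\lesssim A^{1-\theta}$. If $B^2>2$, then
$$B^2\le2\sum_eb_e^{k+1}\le2t^{1-\theta}W,\qquad A^2\le B_k^2+\sum_{e:\mu_e>t}\mu_e^k\le B_k^2+t^{-\theta}W.$$
The powers of $t$ cancel in the product, which gives $A^{2(1-\theta)}B^{2\theta}\le B_k^{2(1-\theta)}B^{2\theta}+2W$. In both cases
$$\Psi(P)\lesssim\max\big\{\sqrt W,\ A^{1-\theta},\ B_k^{1-\theta}B^\theta\big\},$$
and Steps 2–4 show that the right side is undetectable. ∎

## C PROOFS OF THE REMAINING RESULTS

### C.1 Proof of Proposition 2.2

If $r\le m$ is an integer, then $\Psi(P)\asymp1+\sqrt W$, so $\varepsilon_r(P)\asymp\varepsilon^\circ$. Part (a) follows from Theorem 2.1 (a), and part (b) from Steps 1 and 2.

Let $2\le m<r$, and put $X=\sum_ep_e^m$. Theorem 2.1 (a), with exponent $m$, applies when $\|P-Q\|_m^m\ge C(1+\sqrt X)$. This proves (a), because $\|P-Q\|_m^m\ge\|P-Q\|_r^r$.

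For (b), Step 1 is valid for every $m\ge2$ and lets us assume that $X$ is large. Independently set $q_e=1$ with probability $\pi_e=\eta p_e^m/\sqrt X$, and $q_e=p_e$ otherwise. Then
$$\mathcal D\le\sum_{e:p_e>0}\pi_e^2/p_e^m=\eta^2.$$
With probability at least $1-4/(\eta\sqrt X)$, at least $\eta\sqrt X/2$ entries change, each by at least $1/2$. Apply (11). ∎

### C.2 Proofs of Corollaries 3.1 and 3.2

Put $\rho=\kappa N^{-1/r}\le\frac12$, and
$$W_0=(m\kappa)^r,\qquad x=W_0(m\rho)^{-\theta}=N(m\rho)^k,\qquad y=W_0t^{1-\theta}.$$
Then $x^{1-\theta}y^\theta=W_0(M\rho)^{-\vartheta}$. We claim that
$$\sup_{P\in\mathcal B_\kappa}\Psi(P)^2\asymp1+W_0+x^{1-\theta}+W_0(M\rho)^{-\vartheta}.\tag{14}$$

If $\|P\|_r\le\kappa$, then $W\le W_0$ and $B^2\le1+y$, and Hölder's inequality gives $A^2\le1+x$. Hence
$$A^{2(1-\theta)}B^{2\theta}\le(1+x^{1-\theta})(1+y^\theta).$$
Since $y^\theta\le1+W_0$, the upper bound in (14) follows. This argument does not use $p_e\le\frac12$.

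For the lower bound, give $\lfloor N/2\rfloor$ pairs probability $\rho$. If $M\rho\le1$, give probability $1/M$ to a further $\lfloor(M\kappa)^r/2\rfloor\le N/2$ pairs. Set all other entries to zero. This matrix lies in $\mathcal B_\kappa$ and has $\Psi^2\gtrsim1+W_0$. The other two terms of (14) are accounted for as follows.

- If $m\rho>1$, then $x^{1-\theta}\le1+W_0$. Otherwise $A^2\gtrsim x$.
- If $M\rho>1$, then the last term is at most $W_0$. Otherwise $A^2\gtrsim x$ and $B^2\ge\frac12(M\kappa)^rt^{k+1}=y/2$.

This proves (14). By Theorem 2.1, it remains to compare $(m\varepsilon)^{2r}$ with the right side of (14).

*Corollary 3.1.* Let $M=m$, $z=m\varepsilon^2/\kappa$ and $\Gamma=N^{1/r}\varepsilon^2/\kappa^2$. Then $(m\varepsilon)^{2r}=W_0z^r$ and $m\rho=z/\Gamma$. The right side of (14) is always at least $W_0\big(1+(\Gamma/z)^\vartheta\big)$. It is of that order when $W_0\ge1$, which holds for $z\ge1$ because $\varepsilon\le\kappa$.

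The ratio $z^r/\big(1+(\Gamma/z)^\vartheta\big)$ exceeds any given constant when $z$ is a large enough multiple of $(1+\Gamma)^{\vartheta/(r+\vartheta)}$. It falls below any given positive constant when $z$ is a small enough multiple. Since $N\asymp n^2$, both parts follow.

*Corollary 3.2.* For $\kappa=1$, the right side of (14) is of order
$$m^r+m^{k(1-\theta)}N^{\vartheta/r}+m^r\big(N^{1/r}/M\big)^{\vartheta}.$$
Compare each term with $(m\varepsilon)^{2r}$, using $2r-k(1-\theta)=r+r\theta+\vartheta$. Up to constants depending on $\varepsilon$, the three thresholds for $m$ are
$$1,\qquad\big(N^{1/r}\big)^{\vartheta/(r+r\theta+\vartheta)},\qquad\big(N^{1/r}/M\big)^{\vartheta/r}.$$
Their maximum is of order $m^*$. ∎
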